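# Computing best least-squares approximations of generalized convex functions by splines of arbitrary degree with free knots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least-squares approximation by splines of degree $m\ge1$ with $k$ free simple knots. For a smooth positive weight and a smooth function with positive derivative of order $m+1$, we prove that the problem splits into segments in every degree. There are functions $h_0,\dots,h_k$ of two variables, each satisfying the quadrangle inequality, such that $\sum_j h_j(t_j,t_{j+1})$ has the same stationary knots, stationary values and global minimizers as the approximation problem. Uniqueness is not assumed and can fail. A recursion over these functions with a single state variable is therefore globally convergent. Two consequences extend to discrete data sampled from a function whose derivative of order $m-1$ is convex and Lipschitz: the least squared error is convex in $k$, and best approximations can be chosen with weakly interlacing knots.

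*Key words*: splines with free knots, least-squares approximation, generalized convexity, dynamic programming, oscillatory matrices, interlacing

## 1. Introduction

The error of a spline with free knots can have many local minima, and it is difficult to single out a global one. Cromme, Kunath and Krebs [1] do so for broken lines. They use the fact, which goes back to Hudson [3], that a best broken line is also best on each segment between two knots lying off the data. Cromme and Kunath [2] remark that the local modifications behind their analysis do not seem to carry over to higher degree, where derivatives must stay continuous as well.

We show that for generalized convex functions, meaning $f^{(m+1)}>0$, a decomposition into segments exists in every degree $m$.

*The idea is to let the end points of the interval move too. The stationary splines then form a single surface, on which any two neighboring knots are global coordinates. The cost of a segment is an area on this surface.*

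For $m=1$ and convex $f$, the cost of a segment $[u,v]$ is the error of the regression line on $[u,v]$. The best partition can then be found by Bellman's recursion [4]. For $m\ge2$ the pieces of a stationary spline are in general not local best approximations. Nevertheless, Theorem 2.9 provides costs $h_j(u,v)$ whose sum has exactly the right stationary points, stationary values and global minimizers. Section 4 derives the ordering of best knots, their interlacing, and the convexity of the error in the number of knots. The last two results pass to discrete data by a limit.

The known recursions for continuous broken lines [5, 6, 7] carry the value at a knot as an additional state variable. In degree $m$ this approach needs $m$ such variables; ours needs none. The classical theory of generalized convex functions concentrates on uniqueness. Barrow, Chui, Smith and Ward [8] prove it for $m=1$ when $\log f''$ is concave, and show that convexity alone is not enough. Jetter and Lange [9] prove it for $f=x^{m+1}$; see also [10]. Our Lemmas 2.2–2.4 and 2.7 use the methods of that theory and are proved in the form needed here.

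Three ideas come from dynamics: generating functions of twist maps [11], the exchange of minima and maxima [12], and reduction to two dimensions by counting sign changes [13]. For shortest paths whose cost is one fixed function with the quadrangle inequality, convexity in the number of links is known [14]. We know of no earlier reduction of smooth splines to costs of this kind.

We fix the notation. Let $m\ge1$, let $\mathbb P_m$ be the polynomials of degree at most $m$, and put
$$\varphi_t(x)=\frac{(x-t)_+^m}{m!},\qquad \psi_t(x)=\frac{(x-t)_+^{m-1}}{(m-1)!}.$$
The set $S_k^m[a,b]$ consists of the splines
$$s=p+\sum_{j=1}^k\alpha_j\varphi_{t_j},\qquad p\in\mathbb P_m,\quad a<t_1<\dots<t_k<b. \tag{1}$$
We call $\alpha_j$ the *jump* at $t_j$. The knot is *proper* if $\alpha_j\ne0$.

**Definition 1.1 (Approximation problem).** For a function $f$ and a weight $\rho$, find a spline attaining
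$$E_k(a,b):=\inf_{s\in S_k^m[a,b]}\int_a^b\rho\,(f-s)^2\,dx .$$

Unless stated otherwise, $k\ge1$ and, for some constants $c,C$,
$$f,\rho\in C^\infty(\mathbb R),\qquad 0<c\le f^{(m+1)}\le C,\qquad c\le\rho\le C. \tag{A}$$
Any $f,\rho\in C^\infty[a,b]$ with $f^{(m+1)}>0$ and $\rho>0$ on $[a,b]$ can be extended so that (A) holds.

## 2. The segment theorem and the basic algorithm

**Definition 2.1.** Let $T=(t_0,\dots,t_{k+1})$ be strictly increasing. On $[t_0,t_{k+1}]$ let
$$D(T)=\mathbb P_m+\operatorname{span}\{\varphi_{t_j},\psi_{t_j}:1\le j\le k\}$$
be the splines with double knots, and let $\langle\cdot,\cdot\rangle$ be the inner product with weight $\rho$. The vector $T$ and a spline $s$ of the form (1) are *stationary* if $e=f-s$ is orthogonal to $D(T)$.

In that case $s$ is the orthogonal projection of $f$ onto $D(T)$, so it is determined by $T$. We write $E(T)=\langle e,e\rangle$. For proper knots, stationarity is the usual first-order condition, because $\partial_t\varphi_t=-\psi_t$.

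For any spline $s$ on $[a,b]$ put $e=f-s$ and
$$g(t)=\int_a^b\rho\,e\,\varphi_t\,dx,\qquad g_l=g^{(l)},\qquad g_{m+1+l}=(-1)^{m+1}e^{(l)}\qquad(0\le l\le m).$$
The functions $g_0,\dots,g_{2m}$ are Lipschitz, and $g_l'$ equals $g_{l+1}$ or $\rho g_{l+1}$. A zero of $g$ is *$r$-fold*, where $r\le2m+1$, if $g_0,\dots,g_{r-1}$ vanish there. Zeros are counted with multiplicity. The point $b$ is always an $(m+1)$-fold zero. The spline is stationary exactly when $a$ is an $(m+1)$-fold zero and every knot is a double zero.

**Lemma 2.2.** *Instead of (A), assume that $\rho$ is measurable and lies between positive constants, and that $f^{(m-1)}$ is strictly convex and Lipschitz on $[a,b]$. Let $s$ have $q\ge0$ knots.*

*(a) The function $g$ has at most $2m+2q+2$ zeros. If it has this many, all jumps are positive and $\inf f^{(m)}\le s^{(m)}\le\sup f^{(m)}$.*

*(b) If $s$ is stationary, this bound is attained and $g>0$ in $(a,b)$ away from the knots. Moreover $g_2(t_j)>0$ at each knot, $e(b)>0$, and $(-1)^{m+1}e(a)>0$.*

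**Proof.** If $g$ has $N$ zeros, Rolle's theorem gives $N-2m$ distinct zeros of $e^{(m-1)}$. This function is strictly convex on each of the $q+1$ pieces, so $N-2m\le2q+2$. In case of equality it has two zeros on each piece. Then $e^{(m)}$ passes from negative to positive values on each piece, which proves (a).

In (b), the zeros required by stationarity exhaust the bound. Hence $g$ has no further zeros and none of higher multiplicity. In particular, $g$ does not change sign. By orthogonality and Taylor's formula,
$$0<\langle e,e\rangle=\langle e,f\rangle=\int g\;df^{(m)},$$
so $g\ge0$. The other signs follow from the behavior of $g$ near its zeros. ∎

**Lemma 2.3.** *(a) Suppose $s_n\in S_k^m[a,b]$ is bounded in $L_2$, and the absolute values of the negative jumps of each $s_n$ sum to at most $R$. Then a subsequence converges locally uniformly in $(a,b)$ to a spline with the same bound $R$, whose knots are limits of knots of the $s_n$.*

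*(b) Best approximations exist. Each has $k$ positive jumps and is stationary.*

**Proof.** (a) Pass to a subsequence whose knots converge and whose terms with negative jumps converge uniformly. The remaining part $u_n$ of $s_n$ is bounded in $L_2$, and $u_n^{(m)}$ is nondecreasing. Integration by parts bounds the averages of $u_n^{(m)}$ against smooth bump functions near $a$ and near $b$. So $u_n^{(m)}$ is bounded on compact subintervals of $(a,b)$, and hence so are the lower derivatives and the jumps. A further subsequence has the asserted limit.

(b) By (a) and Fatou's lemma, the error has a minimizer $s$ among the splines with bound $R$. The polynomial part, the positive jumps and their knots can be varied freely. Move the terms with negative jumps from $s$ to $f$, keeping $e$ unchanged. Lemma 2.2(b) applies and gives $g(t)>0$ at every $t\in(a,b)$ other than the knots with positive jump.

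Adding a small positive multiple of $\varphi_t$ at such a point lowers the error. This would be admissible if $s$ had a negative jump or fewer than $k$ proper knots. Thus $s$ has $k$ positive jumps, and the minimum does not depend on $R$. Every spline satisfies some bound $R$, so (b) follows. ∎

Write $t_j=a+\ell\tau_j$ with $\tau_0=0$ and $\tau_{k+1}=1$. Then $T$ is stationary exactly when $\tau$ is stationary for the *rescaled problem* on $[0,1]$:
$$\hat f^{(m+1)}(x)=f^{(m+1)}(a+\ell x),\qquad \hat f(0)=\dots=\hat f^{(m)}(0)=0,\qquad\hat\rho(x)=\rho(a+\ell x). \tag{2}$$
The residuals are related by $e(a+\ell x)=\ell^{m+1}\hat e(x)$.

**Lemma 2.4.** *Consider a sequence of problems on $[0,1]$ with the same bounds $c,C$, and splines with $k$ knots $t_j^{(n)}$. Suppose each associated $g$ has an $(m+1)$-fold zero at $0$ and double zeros $z_1^{(n)}<\dots<z_k^{(n)}$ in $(0,1)$. If $t_j^{(n)}$ and $z_j^{(n)}$ have a common limit $\tau_j$ for each $j$, then $0<\tau_1<\dots<\tau_k<1$.*

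*In particular, there is $\delta>0$ such that every stationary $T$ satisfies*
$$t_{j+1}-t_j\ge\delta\,(t_{k+1}-t_0)\qquad(0\le j\le k). \tag{3}$$

**Proof.** Normalize the functions at $0$ as in (2). By Lemma 2.2(a), $|e^{(m)}|$ and all jumps are at most $C$. Each of $g_0,\dots,g_{2m}$ has a zero, so these functions are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly, the spline coefficients converge, and $f^{(m+1)}$ and $\rho$ converge weak-$*$ in $L_\infty$.

The limit satisfies the hypotheses of Lemma 2.2(b), with the distinct interior $\tau_j$ as knots. By Rolle's theorem, $g_2$ vanishes between two consecutive double zeros. If these merge at an interior point, the limit has $g_2=0$ at a knot, which is excluded. Likewise $g_{m+1}$ vanishes in $[0,z_1^{(n)}]$, so $\tau_1=0$ would give $e(0)=0$. The case $\tau_k=1$ is symmetric.

Applying this to the rescaled problems, with $z_j^{(n)}=t_j^{(n)}$, gives (3). ∎

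We next linearize the stationarity equations. For $\phi\in D(T)$ define
$$L_0\phi=(-1)^{m+1}\phi(t_0),\qquad L_{k+1}\phi=-\phi(t_{k+1}),$$
$$L_j\phi=\phi^{(m-1)}(t_j+)-\phi^{(m-1)}(t_j-)\qquad(1\le j\le k).$$
Let $\lambda_j\in D(T)$ represent $L_j$, so that $L_j\phi=\langle\lambda_j,\phi\rangle$. Put $M_{ij}=\langle\lambda_i,\lambda_j\rangle$ for $0\le i,j\le k+1$. The matrix terminology below is explained in Appendix A.

**Lemma 2.5.** *The matrix $M$ is positive definite and oscillatory.*

**Proof.** Let $N_1,\dots,N_d$ be the B-splines of $D(T)$, where $d=m+1+2k$, and let $A$ be their Gram matrix. We use the basis $(-1)^{m+i}N_i$. The inverse $B$ of its Gram matrix is totally nonnegative by A.1 and A.2. If $L$ is the matrix of the functionals in this basis, then $M=LBL^{t}$.

Let $\phi$ have coordinates $c_i$ in this basis. Then $L_0\phi=c_1$ and $L_{k+1}\phi=c_d$. Differentiation forms positively weighted differences of neighboring B-spline coefficients. In alternating coordinates these become positively weighted sums, so each step is a nonnegative bidiagonal matrix. After $m-1$ steps we obtain numbers $c_1',\dots,c_{2k+2}'$ such that the $(-1)^{i-1}c_i'$ are the values of $\phi^{(m-1)}$ at $t_0+,t_1-,t_1+,\dots,t_{k+1}-$. Hence $L_j\phi=c'_{2j}+c'_{2j+1}$.

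Rows $1,\dots,k$ of $L$ therefore form a totally nonnegative matrix, and row $j$ is positive exactly in columns $2j,\dots,2j+m$. These rows vanish in columns $1$ and $d$. So $L$ is totally nonnegative and has full row rank, and $M$ is totally nonnegative and positive definite.

It remains to prove $M_{j,j+1}>0$. Take $i=2j+1$ if $j<k$, and $i=d-1$ if $j=k$. Then $L_{ji}$, $L_{j+1,i+1}$ and $A_{i,i+1}$ are positive. Suppose $B_{i,i+1}=0$. The $2\times2$ minors containing $B_{ii}$ give $B_{p,i+1}=0$ for $p\le i$. Those containing $B_{i+1,i+1}$ then give $B_{pq}=0$ for $p\le i<q$. Thus $B$, and with it $A$, splits into two diagonal blocks, contradicting $A_{i,i+1}>0$. Hence $M_{j,j+1}\ge L_{ji}B_{i,i+1}L_{j+1,i+1}>0$. ∎

Stationarity is a smooth system of $m+1+2k$ equations. We regard $t_0$ and $t_{k+1}$ as unknowns too, so there are two more unknowns than equations. Dots denote first-order variations. At a stationary $T$ the numbers
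$$\gamma_0=(-1)^{m+1}(\rho e)(t_0),\qquad\gamma_j=g''(t_j)\quad(1\le j\le k),\qquad\gamma_{k+1}=(\rho e)(t_{k+1})$$
are positive by Lemma 2.2.

**Lemma 2.6.** *The solutions of the linearized system form a space of dimension two. In a nonzero solution, no two neighboring components $\dot t_j,\dot t_{j+1}$ both vanish, and $\dot t_0=0$ implies $\dot s(t_0)\ne0$.*

**Proof.** We have $\dot s=\dot p+\sum\dot\alpha_j\varphi_{t_j}-\sum\alpha_j\dot t_j\psi_{t_j}\in D(T)$. Differentiate the orthogonality to polynomials and the equations $g(t_j)=g'(t_j)=0$. This gives
$$\langle\dot s,\phi\rangle=-\sum_{j=0}^{k+1}\gamma_j\dot t_j\,L_j\phi\qquad(\phi\in D(T)). \tag{4}$$
The right side comes from moving the end points and the knots of the test functions. Put $Z_j=\gamma_j\dot t_j$. Then $\dot s=-\sum Z_j\lambda_j$, so $Z$ determines the solution. Applying $L_i$ gives
$$(MZ)_i=\alpha_i\dot t_i=\frac{\alpha_i}{\gamma_i}Z_i\quad(1\le i\le k),\qquad (MZ)_0=(-1)^m\dot s(t_0). \tag{5}$$

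Let $Z\ne0$. If $Z_0=0$, delete row and column $0$ of $M$. If $Z_0\neq0$, increase $M_{00}$ until $(MZ)_0$ is a positive multiple of $Z_0$. Treat the index $k+1$ in the same way.

These operations preserve positive definiteness and the positive entries next to the diagonal. They also preserve total nonnegativity, since a first or last diagonal entry has a nonnegative cofactor in every minor containing it. We obtain $M'Z'=\Delta Z'$, where $M'$ is oscillatory, $\Delta$ is a positive diagonal matrix and $Z'\ne0$.

Thus $Z'$ is an eigenvector of the oscillatory matrix $\Delta^{-1}M'$. By A.1, its end components are nonzero and it has no two neighboring zeros. Hence $Z$ has no two neighboring zeros.

If both $Z_0$ and $(MZ)_0$ vanished, we could keep the index $0$ and put $\Delta_{00}=1$. This would give an eigenvector with first component zero, which is impossible.

Finally, $(\dot t_0,\dot t_1)$ determines the solution, so the dimension is at most two. It is at least two by the count of equations. ∎

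**Lemma 2.7.** *For $f=x^{m+1}/(m+1)!$ and $\rho=1$ there is exactly one stationary vector $\tau^*$ on $[0,1]$. At $\tau^*$, the linearized system with fixed end points is nonsingular.*

**Proof.** Let $\Omega=\{0<z_1<\dots<z_k<1\}$. Here $g$ is a constant multiple of a monospline of degree $2m+2$. By A.3, for each $z\in\Omega$ there is exactly one spline with $k$ knots whose $g$ has $(m+1)$-fold zeros at $0$ and $1$ and double zeros at the $z_j$. By Lemma 2.2(a), its knots form a point $\Phi(z)\in\Omega$. The compactness argument in Lemma 2.4, together with this uniqueness, shows that $\Phi$ is continuous. Its fixed points are the stationary vectors.

At a fixed point, (4) holds with $\dot z_j$ in place of $\dot t_j$ on the right and without the end terms. All jumps are nonzero, so the implicit function theorem gives
$$\Phi'=\big(M_{ij}\gamma_j/\alpha_i\big)_{1\le i,j\le k}.$$
This matrix is nonnegative and irreducible.

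For the present $f$, translation preserves stationarity. So (5) holds with all $\dot t_j=1$, that is, $\alpha_i=\sum_{j=0}^{k+1}M_{ij}\gamma_j$. The row sums of $\Phi'$ are therefore at most $1$, and the first is smaller because $M_{10}>0$. Hence the spectral radius is less than $1$ and $\det(I-\Phi')>0$. This proves nonsingularity.

Fix $z^0\in\Omega$ and consider the equations $z=\theta\Phi(z)+(1-\theta)z^0$ for $0\le\theta\le1$. Their solutions stay in a compact subset of $\Omega$. This is immediate when $\theta$ stays away from $1$, and follows from Lemma 2.4 when $\theta\to1$. So $z-\Phi(z)$ has Brouwer degree $1$. Each of its zeros has index $+1$, and there is exactly one. ∎

For general $f$, a given interval can carry several stationary splines. Uniqueness returns if we prescribe two neighboring knots and leave the interval free.

**Theorem 2.8.** *Assume (A). For every $j\in\{0,\dots,k\}$ and all $u<v$ there is exactly one stationary vector with $t_j=u$ and $t_{j+1}=v$. It depends smoothly on $(u,v)$.*

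**Proof.** Problem (2) depends smoothly on $(a,\ell)\in\mathbb R^2$, also at $\ell=0$. Let $\Sigma$ be the set of all $(a,\ell,\tau,\hat s)$ with $\ell\ge0$ and $(\tau,\hat s)$ stationary for (2). Put $\Pi=\{(u,v):u\le v\}$ and
$$\pi_j:\Sigma\to\Pi,\qquad\pi_j=(t_j,t_{j+1})=(a+\ell\tau_j,\;a+\ell\tau_{j+1}).$$
Where $\ell>0$, Lemma 2.6 shows that $\Sigma$ is a smooth surface and that $\pi_j$ is a local diffeomorphism.

At $\ell=0$, both $\hat f^{(m+1)}$ and $\hat\rho$ are constant. By Lemma 2.7 we have $\tau=\tau^*$, and nearby $\Sigma$ is a smooth graph over $(a,\ell)$. At these boundary points
$$\det\frac{\partial(t_j,t_{j+1})}{\partial(a,\ell)}=\tau_{j+1}^*-\tau_j^*>0. \tag{6}$$
So $\pi_j$ is a local diffeomorphism of surfaces with boundary.

Preimages of compact sets are compact. Indeed, (3) bounds $\ell$ and $a$ and keeps the $\tau_i$ apart, and $\hat s$, being a projection, is a continuous function of $(a,\ell,\tau)$. Hence $\pi_j$ is a covering of $\Pi$. A point $(u,u)$ has exactly one preimage, so $\pi_j$ is a diffeomorphism. ∎

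We can now state the main result.

**Theorem 2.9 (Segment theorem).** *Assume (A). There are smooth functions $\kappa_0,\dots,\kappa_k$ on $\Pi$, positive for $u<v$ and depending only on $f,\rho,m,k$, with the following properties. Put*
$$h_j(u,v)=\iint_{u\le u'\le v'\le v}\kappa_j(u',v')\,du'\,dv',\qquad H(T)=\sum_{j=0}^kh_j(t_j,t_{j+1}). \tag{7}$$

*(a) A strictly increasing $T$ is stationary if and only if $\partial H/\partial t_j=0$ for $1\le j\le k$.*

*(b) Every stationary $T$ satisfies $E(T)=H(T)$.*

*(c) For all $a<b$,*
$$E_k(a,b)=\min\{H(T):a=t_0\le t_1\le\dots\le t_{k+1}=b\},$$
*and the minimizers are exactly the knot vectors of the best approximations.*

**Proof.** On $\Sigma$ consider $E$ and $P_0=(\rho e^2)(t_0)$. They equal $\ell^{2m+3}$ and $\ell^{2m+2}$ times smooth functions, so they are smooth and vanish on the boundary. Since $e$ is orthogonal to $\dot s$,
$$dE=-P_0\,dt_0+(\rho e^2)(t_{k+1})\,dt_{k+1}. \tag{8}$$

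We define $h_j$ inductively and verify (7) afterwards. Suppose $P_j$ is smooth on $\Sigma$ and zero on the boundary. In the coordinates $(u,v)=\pi_j$ put
$$h_j(u,v)=\int_u^vP_j(u',v)\,du',\qquad P_{j+1}=\partial_vh_j .$$
Both are again smooth on $\Sigma$ and zero on the boundary, and
$$dh_j=-P_j\,dt_j+P_{j+1}\,dt_{j+1}. \tag{9}$$
By (8) and (9), the differential of $E-\sum h_j$ is a multiple of $dt_{k+1}$. In the coordinates $\pi_k$ this function is therefore independent of $u$. It vanishes at $u=v$, which proves (b).

Taking the exterior derivative of (9) shows that the form
$$\omega=dt_j\wedge dP_j$$
does not depend on $j$. Write $\omega=\kappa_j\,dt_j\wedge dt_{j+1}$. Then $\kappa_j=\partial_vP_j=-\partial_u\partial_vh_j$, and integration from the boundary gives (7).

To see that $\kappa_0\neq0$ for $u<v$, take the tangent vector with $\dot t_0=0$ and $\dot t_1=1$. By Lemmas 2.2 and 2.6,
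$$\kappa_0=-2(\rho e\dot s)(t_0)\ne0 .$$
Since $P_0(u,u)=0<P_0(u,v)$, the sign is positive. By (6) and connectedness, all the charts $\pi_j$ have the same orientation. Hence every $\kappa_j$ is positive for $u<v$.

At a stationary $T$, (9) gives $\partial H/\partial t_j=P_j-P_j=0$. Conversely, suppose
$$\partial_vh_{j-1}(t_{j-1},t_j)+\partial_uh_j(t_j,t_{j+1})=0\qquad(1\le j\le k). \tag{10}$$
The left side decreases strictly in $t_{j+1}$, so $t_0$ and $t_1$ determine $T$. The stationary vector with these first two components also solves (10), and thus equals $T$. This proves (a).

By (7), the first derivatives of $h_j$ vanish for $u=v$, whereas $\partial_uh_j<0<\partial_vh_j$ for $u<v$. If a minimizer in (c) had an interval of length zero, some $t_j$ with $1\le j\le k$ would separate such an interval from one of positive length. Moving $t_j$ into the latter would lower $H$. So every minimizer is strictly increasing, and it is stationary by (a).

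By (b), the minimum of $H$ is thus the least error of a stationary spline on $[a,b]$. Lemma 2.3(b) now gives (c). ∎

At a nonstationary vector, $H$ need not equal the approximation error. The algorithm does not require this.

**Algorithm 2.10.** Let $X_N$ be the uniform grid of $N+1$ points in $[a,b]$.

1. Put $W_0(v)=h_0(a,v)$ for $v\in X_N$.
2. For $j=1,\dots,k$ and $v\in X_N$, compute
$$W_j(v)=\min\{W_{j-1}(u)+h_j(u,v):u\in X_N,\ u\le v\}$$
and store the smallest minimizing $u$.
3. Trace these choices back from $W_k(b)$ to obtain a knot vector $T_N$.
4. Solve the linear least-squares problem with the fixed knots $T_N$.

**Theorem 2.11.** *Assume (A) and fix $a,b,m,k$. As $N\to\infty$,*
$$0\le W_k(b)-E_k(a,b)=O(N^{-2}).$$
*Every accumulation point of $T_N$ is the knot vector of a global best approximation, and the errors in step 4 converge to $E_k(a,b)$.*

**Proof.** The recursion minimizes $H$ on the grid. At a best knot vector, the derivatives of the smooth function $H$ with respect to $t_1,\dots,t_k$ vanish. Rounding to the grid therefore costs $O(N^{-2})$. Accumulation points of $T_N$ minimize $H$, so they are best knot vectors and are strictly increasing. At such vectors the fixed-knot error is continuous. ∎

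## 3. Realization, simplification and acceleration

The proof of Theorem 2.9 gives the formula
$$\kappa_j=\det\frac{\partial\big(t_0,\ (\rho e^2)(t_0)\big)}{\partial(t_j,t_{j+1})}.$$
To evaluate it, one solves the stationarity equations with two neighboring knots prescribed and then solves their linearization. By Theorem 2.8 and its proof, the solution is unique and the Jacobian is never singular. It can be continued from $(u,u)$, where the rescaled knots are $\tau^*$, to $(u,v)$ without meeting a turning point or a bifurcation. The extension of $f$ and $\rho$ outside $[a,b]$ may affect the $h_j$, but it does not affect the minimizers of $H$.

The case $j=0$ of Theorem 2.8 gives a further simplification. For fixed $t_0=a$, the right end point is a smooth function $Y(t_1)$ of the first knot. The stationary splines on $[a,b]$ thus correspond one-to-one to the roots of the scalar equation $Y(t_1)=b$, whatever the degree and the number of knots.

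Positivity of $\kappa_j$ gives the *quadrangle inequality*
$$h_j(u,v)+h_j(u',v')<h_j(u,v')+h_j(u',v)\qquad(u<u'\le v<v'). \tag{11}$$
Hence the smallest minimizer in step 2 is nondecreasing in $v$. One can treat the middle value of $v$ first and then recurse on the two halves. The algorithm then uses $O(kN\log N)$ values of the $h_j$, where a full search would inspect on the order of $N^k$ knot vectors.

This count and Theorem 2.11 take the values of the $h_j$ as given. We do not bound the cost of computing them, or the dependence of the constant in $O(N^{-2})$ on $m$ and $k$.

## 4. Applications and examples

We first describe how the best knots depend on the interval.

**Theorem 4.1.** *Assume (A).*

*(a) If $a\le a'<b\le b'$, then $E_k(a,b)+E_k(a',b')\le E_k(a,b')+E_k(a',b)$.*

*(b) Let $T$ and $T'$ be best knot vectors on two different intervals $[a,b]$ and $[a',b']$ with $a\le a'$ and $b\le b'$. Then $t_j<t_j'$ for $1\le j\le k$. Two different best knot vectors on the same interval are strictly ordered in this sense as well.*

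*(c) For fixed $a$ and all but countably many $b>a$, the best approximation is unique for every $k$.*

**Proof.** Let $T\wedge T'$ and $T\vee T'$ be the componentwise minimum and maximum. By (11),
$$H(T\wedge T')+H(T\vee T')\le H(T)+H(T'), \tag{12}$$
with strict inequality if $(t_j-t'_j)(t_{j+1}-t'_{j+1})<0$ for some $j$. Applying (12) to best vectors on $[a,b']$ and $[a',b]$ proves (a).

In (b), the vectors $T\wedge T'$ and $T\vee T'$ have the same end points as $T$ and $T'$. So equality holds in (12), and both are best and hence stationary. Equality also shows that the first two components of $T\wedge T'$ are those of $T$ or those of $T'$. By Theorem 2.8, $T\wedge T'$ equals $T$ or $T'$. Thus the two vectors are comparable, and we may assume $T\le T'$.

Suppose $t_j=t'_j$ for some $1\le j\le k$. The left side of (10) decreases strictly in both neighbors, so the neighbors agree too. Theorem 2.8 then gives $T=T'$. This proves (b).

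If uniqueness fails at $b$, the first knots of two best approximations bound a nonempty open interval. For fixed $k$, these intervals are disjoint for different $b$, by (b). This proves (c). ∎

We now compare different numbers of knots. The next theorem does not assume (A). With $\sigma=\sum_i\delta_{x_i}$, it treats the discrete problem of [1] in every degree, for data sampled from a function of the stated kind.

**Theorem 4.2.** *Let $\sigma$ be a finite positive measure on $[a,b]$ with at least $m+1$ points in its support. Let $f^{(m-1)}$ be convex and Lipschitz on $[a,b]$, and put*
$$E_k=\inf_{s\in S_k^m[a,b]}\int(f-s)^2\,d\sigma\qquad(k\ge0).$$

*(a) For all $k\ge1$,*
$$E_{k-1}-E_k\ \ge\ E_k-E_{k+1}.$$

*(b) There are best approximations $s_k=p_k+\sum_{j=1}^k\alpha_{k,j}\varphi_{t_{k,j}}$, for $k\ge1$, with $\alpha_{k,j}\ge0$, $t_{k,j}\in[a,b]$ and*
$$t_{k+1,j}\le t_{k,j}\le t_{k+1,j+1}\qquad(1\le j\le k).$$
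*If $E_k>0$, then $s_k$ has $k$ distinct proper knots in $(a,b)$.*

**Proof.** *Step 1.* First assume (A) and $d\sigma=\rho\,dx$, and assume that the best approximation is unique for every $k$. We extend the interval by a steep part that uses up one knot.

For $\eta>0$ let $\beta_\eta(x)=\eta^{-m-1}(x-b)_+^m$. Convolve it with a smooth probability density supported in a sufficiently short interval to the right of $0$. The result $\chi_\eta$ vanishes for $x\le b$ and satisfies $|\chi_\eta-\beta_\eta|\le1$ on $[b,b+\eta]$. Its derivative of order $m+1$ is nonnegative and has compact support. Hence
$$f_\eta(x)=f(x)+\chi_\eta(x)+(-1)^{m+1}\chi_\eta(a+b-x) \tag{13}$$
satisfies (A) with a larger $C$ and equals $f$ on $[a,b]$. Denote its errors by $E^\eta_k(\cdot,\cdot)$.

Add $\beta_\eta$ to a best approximation of $f$ with $k$ knots. Similarly, add $\beta_\eta$ and its signed reflection to one with $k-1$ knots. As $\eta\to0$, this gives
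$$\limsup E^\eta_{k+1}(a,b+\eta)\le E_k,\qquad\limsup E^\eta_{k+1}(a-\eta,b+\eta)\le E_{k-1}. \tag{14}$$

Let $s^\eta$ be a best approximation of $f_\eta$ on $[a,b+\eta]$, with knots $t^\eta_1<\dots<t^\eta_{k+1}$. We claim that $t^\eta_{k+1}\to b$. Otherwise, along a subsequence, its last polynomial piece would be bounded in $L_2$ on a fixed subinterval of $[a,b]$, and hence uniformly bounded on $[b,b+\eta]$. But
$$\int_b^{b+\eta}\beta_\eta^2\,dx=\frac1{(2m+1)\eta}\longrightarrow\infty,$$
which contradicts (14).

By Lemma 2.3(a), every sequence $\eta\to0$ now has a subsequence along which $s^\eta$ converges in $(a,b)$ to a spline with at most $k$ knots. By Fatou's lemma and (14), the limit is the best approximation $s_k$, which has $k$ proper knots. Consequently
$$E^\eta_{k+1}(a,b+\eta)\to E_k,\qquad t_j^\eta\to t_{k,j}\quad(1\le j\le k).$$
Theorem 4.1(b), applied to $f_\eta$, gives $t_{k+1,j}<t_j^\eta$. Therefore $t_{k+1,j}\le t_{k,j}$.

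The same argument on $[a-\eta,b]$ gives $E^\eta_{k+1}(a-\eta,b)\to E_k$ and $t_{k,j}\le t_{k+1,j+1}$. Finally, Theorem 4.1(a) gives
$$E^\eta_{k+1}(a-\eta,b)+E^\eta_{k+1}(a,b+\eta)\le E^\eta_{k+1}(a-\eta,b+\eta)+E_{k+1}.$$
In the limit, $2E_k\le E_{k-1}+E_{k+1}$.

*Step 2.* In the general case, extend $f^{(m-1)}$ by its tangent lines at $a$ and $b$. Mollify the resulting extension of $f$ and add $x^{m+1}/n$. This gives functions $f_n\to f$ uniformly on $[a,b+1]$, with $f_n^{(m)}$ uniformly bounded there. Choose smooth weights $\rho_n$ such that $\rho_n\,dx\to\sigma$ weakly on $[a,b]$ and each pair $f_n,\rho_n$ satisfies (A) with its own constants.

By Theorem 4.1(c), choose $b_n\downarrow b$ such that $\int_b^{b_n}\rho_n\to0$ and all best approximations of $f_n$ on $[a,b_n]$ are unique. Step 1 applies to these problems.

For fixed $k$, the jumps of their best approximations are uniformly bounded by Lemma 2.2(a). So are the polynomial parts, because the errors are bounded and the Gram matrices on $\mathbb P_m$ converge to a positive definite matrix. Along a diagonal subsequence, all knots and coefficients therefore converge for every $k$. Let $s_k$ be the uniform limit.

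Compare each approximating problem with any fixed $s\in S_k^m[a,b]$, continued by its last polynomial piece, and pass to the limit. This shows that $s_k$ is best for $f$ and $\sigma$, and that the minimal errors converge to $E_k$. The inequalities of Step 1 persist.

If $s_k$ has fewer than $k$ proper knots in $(a,b)$, then $f-s_k$ is orthogonal to $\mathbb P_m$ and to every $\varphi_t$. These span a dense subspace of $C[a,b]$, so $E_k=0$. ∎

**Conclusion 4.3.** *Under the assumptions of Theorem 4.2, every number of knots can be obtained from a penalty. If $k\ge1$ and $E_k-E_{k+1}\le\theta\le E_{k-1}-E_k$, then $s_k$ minimizes*
$$\int(f-s)^2\,d\sigma+\theta\cdot(\text{number of proper knots of }s)$$
*over all splines of degree $m$ with simple knots.*

**Proof.** By Theorem 4.2(a), the sequence $q\mapsto E_q+\theta q$ is convex, and it is smallest at $q=k$. ∎

**Example 4.4.** For $m=1$, the space $D(T)$ consists of all piecewise linear functions with these knots, continuous or not. So each piece of a stationary spline is a regression line. The regression error on $[u,v]$ has the partial derivatives $-(\rho e^2)(u)$ and $(\rho e^2)(v)$. Since $e$ is continuous, induction gives $P_j=(\rho e^2)(t_j)$, and every $h_j$ is this regression error. Thus (7) extends the usual segment costs.

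**Example 4.5.** Let $f=x^{m+1}/(m+1)!$, $\rho=1$ and $E^*=E_k(0,1)$. Then $E=E^*\ell^{2m+3}$ on $\Sigma$, and the construction gives
$$h_j(u,v)=\frac{E^*\,(v-u)^{2m+3}}{(\tau^*_{j+1}-\tau^*_j)^{2m+2}}.$$

**Example 4.6.** Assumption (A) does not imply uniqueness in any degree. Take $[a,b]=[-1,1]$, $f=x^{m+1}$ and $\rho=1$. Approximate the function (13) on $[-1-\eta,1+\eta]$ with one knot, and put $K=1/((2m+1)\eta)$. Each steep part has bounded integral and squared norm $K+O(1)$. The knot $0$ therefore leaves the error $2K+O(1)$, whereas the knot $1$ leaves at most $K+O(1)$. For small $\eta$ a best knot is not $0$, so reflection gives a second best approximation.

**Example 4.7.** The convexity assumption cannot be dropped from Theorem 4.2. For the single peak in Example 4.1 of [1], the squared errors with one, two and three knots are about $0.767$, $0.622$ and $0$. The third knot gains more than the second.

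## Appendix A: Results quoted from the literature

**A.1** (Gantmacher and Krein [15]). A matrix is *totally nonnegative* if all its minors are nonnegative. Products of such matrices are totally nonnegative. If $A$ is nonsingular and totally nonnegative, so is $\big((-1)^{i+j}(A^{-1})_{ij}\big)$. A nonsingular totally nonnegative matrix is *oscillatory* if all entries directly above and below its diagonal are positive. A real eigenvector of an oscillatory matrix has nonzero first and last components and no two neighboring zero components.

**A.2** (Karlin; see de Boor [16]). B-spline collocation matrices at increasing points are totally nonnegative. By the Cauchy–Binet formula, so is the Gram matrix of B-splines for a positive weight.

**A.3** (Karlin and Schumaker [17]). Let $n\ge3$. Prescribe finitely many real points with multiplicities at most $n-1$ that sum to $n+2k$. Then there is exactly one monospline
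$$x^n+p(x)+\sum_{j=1}^k b_j(x-t_j)_+^{n-1},\qquad p\in\mathbb P_{n-1},\quad t_1<\dots<t_k,$$
with these zeros.

## References

[1] L. J. Cromme, J. Kunath, A. Krebs, Computing best discrete least-squares approximations by first-degree splines with free knots, arXiv:1704.05670 (2017).

[2] L. J. Cromme, J. Kunath, Discrete approximation by first-degree splines with free knots, arXiv:1704.05668 (2017).

[3] D. J. Hudson, Fitting segmented curves whose join points have to be estimated, J. Amer. Statist. Assoc. 61 (1966).

[4] R. Bellman, On the approximation of curves by line segments using dynamic programming, Comm. ACM 4 (1961).

[5] R. Bellman, R. Roth, Curve fitting by segmented straight lines, J. Amer. Statist. Assoc. 64 (1969).

[6] R. Maidstone, P. Fearnhead, A. Letchford, Detecting changes in slope with an $L_0$ penalty, arXiv:1701.01672 (2017).

[7] O. Troeng, M. Fält, A refined algorithm for curve fitting by segmented straight lines, arXiv:1806.11041 (2018).

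[8] D. L. Barrow, C. K. Chui, P. W. Smith, J. D. Ward, Unicity of best mean approximation by second order splines with variable knots, Math. Comp. 32 (1978).

[9] K. Jetter, G. Lange, Die Eindeutigkeit $L_2$-optimaler polynomialer Monosplines, Math. Z. 158 (1978).

[10] D. Braess, Nonlinear Approximation Theory, Springer, 1986.

[11] J. N. Mather, Existence of quasi-periodic orbits for twist homeomorphisms of the annulus, Topology 21 (1982).

[12] S. Aubry, P. Y. Le Daeron, The discrete Frenkel–Kontorova model and its extensions I, Physica D 8 (1983).

[13] J. Mallet-Paret, H. L. Smith, The Poincaré–Bendixson theorem for monotone cyclic feedback systems, J. Dynam. Differential Equations 2 (1990).

[14] A. Aggarwal, B. Schieber, T. Tokuyama, Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications, Discrete Comput. Geom. 12 (1994).

[15] F. R. Gantmacher, M. G. Krein, Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems, AMS Chelsea, 2002.

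[16] C. de Boor, Total positivity of the spline collocation matrix, Indiana Univ. Math. J. 25 (1976).

[17] S. Karlin, L. Schumaker, The fundamental theorem of algebra for Tchebycheffian monosplines, J. Analyse Math. 20 (1967).
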